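# The Harmonic Mean of the Class Sizes Is the Optimal Label-Blind Subspace Dimension for Perfect Training AUC in Linearized Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning on imbalanced data maximizes the training AUC inside a subspace chosen without the training labels. We determine how large that subspace must be when the scores are an increasing function of an affine function of the prompt. For worst-case labels with class sizes $N_+$ and $N_-$, perfect training AUC asymptotically requires dimension $H=2N_+N_-/(N_++N_-)$, even if the subspace may depend on the model and on all inputs. This is attained whenever the examples have linearly independent prompt gradients. Below $(1-\eta)H$, the best AUC is $1-\Omega(\eta^4)$, uniformly in the imbalance ratio. The main step is an exact extension of Cover's theorem to imbalanced labels. For any $N$ points in $\mathbb R^r$ and i.i.d. labels of any bias, the probability of linear separability is at most the probability that the label sequence changes sign at most $r$ times, and the moment curve gives equality. Finally, for orthonormal gradients and equal initial scores, a Gaussian subspace exceeds the optimal dimension by a logarithmic factor, which we determine for strong imbalance and high target AUC.

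## Introduction

A language model that is available only through an API can be adapted by optimizing a continuous prompt. Since the prompt has tens of thousands of coordinates, the search is usually confined to a random subspace of small dimension $d$ (Sun et al. 2022b). For imbalanced data, Zhang et al. (2025) proposed BPT-FZG, which optimizes a minimax AUC surrogate in such a subspace, and proved convergence to a stationary point.

A better optimizer or surrogate can improve this method only up to the best prompt that the subspace contains. We ask how good that prompt can be, and how much is gained by replacing the random subspace with the best one that does not use the training labels.

For a linearized model, perfect AUC means linear separability. With balanced random labels, Cover (1965) showed that all point sets in general position are equally likely to be separable. With imbalanced labels this invariance fails. His count of separable labelings gives only $d\gtrsim N_+$, while Gaussian points need about $2N_+\ln(N_-/N_+)$ dimensions under strong imbalance (Gardner 1988; Candès and Sur 2020). We find the optimum over all point sets, at every sample size and bias.

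Our results concern training AUC and linearized models. Some structural assumption is necessary, because a smooth model with $d=1$ can pass through every sign pattern.

### Main Contributions

- We prove an exact imbalanced version of Cover's theorem and characterize equality for points in general position.
- For worst-case labels and linearly independent gradients, we show that the optimal label-blind dimension is asymptotically $H$. The threshold persists for AUC $1-o(1)$.
- For independent labels whose probabilities are known to the designer, we determine the dimension within a factor of two, and sharply when each label is nearly determined by its input. The upper bound again needs independent gradients.
- For orthonormal gradients and equal initial scores, we show that a Gaussian subspace reaches AUC $1-\epsilon$ at dimension $(1+o(1))H\ln(1/\max\{\epsilon,p\})$, as $H\to\infty$ and both $\epsilon$ and the minority fraction $p$ tend to zero.

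## Related Works

### Black-box Prompt Tuning

Random subspaces for prompts were introduced by Sun et al. (2022b), and Sun et al. (2022a) use Gaussian projections. Zheng et al. (2024) learn the subspace from related tasks. Cai, Huang, and He (2026) report that random projections limit prompt quality. Larsen et al. (2022) explain dimension thresholds for random-subspace training through Gordon's theorem. That analysis concerns uniformly random subspaces, whereas our main lower bound covers every label-blind choice.

### Capacity of Linear Classifiers

The Gaussian separability threshold for biased labels is due to Gardner (1988), and a rigorous formula is given by Candès and Sur (2020). The case $\epsilon=0$ of Theorem 4 is essentially their result. Realizing labels by a polynomial whose degree is the number of sign changes is a standard device in work on sign-rank (Alon, Frankl, and Rödl 1985).

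The closest geometric work combines the Upper Bound Theorem with random sampling (Clarkson and Shor 1989; Wagner and Welzl 2001). The Clarkson–Shor bound already forces dimension $2N_+$ when $N_+$ is fixed and $N_-\to\infty$. Andrzejak and Welzl (2003) give linear relations between numbers of separable sets and of other hyperplane partitions. Wagner (2006) proved, up to a constant factor, the conjecture that cyclic configurations maximize the number of $({\le}k)$-facets.

Our proof joins Cover's recursion to the Upper Bound Theorem. It yields an exact inequality for a weighted sum over all class sizes, which to our knowledge is new. It does not settle the conjecture just mentioned.

## Methodology

**Notations.** There are $N$ fixed inputs $\mathbf X_i$ with labels $y_i\in\{-1,1\}$, of which $N_+$ are positive and $N_-$ negative. Labels are *$p$-biased* if they are i.i.d. with $\Pr(y_i=1)=p$. Define

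$$S(y)=\#\{i<N:y_i\ne y_{i+1}\},\qquad C_p(N,r)=\Pr\big(S(y)\le r\big)$$

for $p$-biased $y$. Vectors $v_1,\dots,v_N$ *separate* $y$ if some $w$ satisfies $y_i\langle w,v_i\rangle>0$ for all $i$.

### Brief Review of Subspace Prompt Tuning

The prompt is $\mathbf{Az}+\mathbf p_0$, where $\mathbf A\in\mathbb R^{D\times d}$ is fixed, $d\ge1$, and $\mathbf z\in\mathbb R^d$ is learned. Example $i$ receives the score $s_i(\mathbf z)=h([\mathbf{Az}+\mathbf p_0,\mathbf X_i])$.

Let $\mathrm{AUC}(\mathbf z)$ be the fraction of positive–negative pairs that are ordered correctly. Ties count one half, and the AUC is 1 if a class is empty. No tuning method in this subspace, including BPT-FZG, can exceed

$$\mathrm{AUC}^*=\max_{\mathbf z\in\mathbb R^d}\mathrm{AUC}(\mathbf z).$$

A random matrix $\mathbf A$ is **label-blind** if its law does not depend on the realized labels. It may depend on the model, the inputs and the distribution of the labels.

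### An Optimal Label-Blind Subspace

**Assumption 1 (linearized model).** There are a strictly increasing function $\varphi$, numbers $b_i$ and vectors $x_i\in\mathbb R^D$ such that $h([\mathbf p_0+\Delta,\mathbf X_i])=\varphi(b_i+\langle x_i,\Delta\rangle)$ for all $\Delta$.

**Assumption 2.** The gradients $x_1,\dots,x_N$ are linearly independent.

Under both assumptions, the full prompt space attains AUC 1 for every labeling. Any shortfall is therefore caused by the subspace.

> **Algorithm 1: Moment-curve subspace**
>
> **Input:** unlabeled inputs, link $\varphi$, dimension $d$.
>
> 1. Draw a standard Gaussian matrix $\mathbf G\in\mathbb R^{D\times N}$.
> 2. Query each input at $\mathbf p_0$ and at each $\mathbf p_0+\mathbf Ge_j$ to obtain $J_{ij}=\langle x_i,\mathbf Ge_j\rangle$.
> 3. Draw a uniform permutation $(t_i)$ of $1,\dots,N$. Set $V_{ik}=t_i^k$ for $1\le k\le d$.
>
> **Output:** $\mathbf A=\mathbf GJ^{-1}V$.

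**Remark 1.** Under Assumptions 1 and 2, $J$ is almost surely invertible and $\langle x_i,\mathbf{Az}\rangle=\sum_k z_kt_i^k$. Suppose the labels change sign at most $d$ times in the order of the $t_i$. Placing one root at each change gives a polynomial of degree at most $d$ with signs $y_i$. Taking $\mathbf z$ to be a large multiple of its nonconstant coefficients gives AUC 1. The algorithm is meant to establish tightness, and we do not claim that it is numerically practical.

## Capacity

We use the following classical result.

**Lemma 1** (Upper Bound Theorem; McMullen 1970; Ziegler 1995, Chapter 8). *Let $M\ge r+1$. A simplicial $r$-polytope with at most $M$ vertices has no more faces of any dimension than the convex hull of $M$ distinct points on the curve $(t,\dots,t^r)$. For $r\ge2$ that hull is neighborly, meaning that every $\lfloor r/2\rfloor$ of the points form a face. All simplicial neighborly $r$-polytopes with $M$ vertices have the same face numbers.*

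Our main result follows. All proofs are in the Appendix.

**Theorem 1 (imbalanced Cover theorem).** *Let $r\ge1$ and $p\in(0,1)$. For any $v_1,\dots,v_N\in\mathbb R^{r+1}$ and $p$-biased $y$,*

$$\Pr(v_1,\dots,v_N\text{ separate }y)\le C_p(N,r).$$

*Equality holds for $v_i=(1,i,\dots,i^r)$. Suppose further that $v_i=(1,a_i)$ with $a_i\in\mathbb R^r$ in general position, $r\ge2$, $N\ge r+2$ and $p\ne1/2$. Then equality holds if and only if every $\lfloor r/2\rfloor$ of the $a_i$ form a face of their convex hull.*

At $p=1/2$, the variable $S(y)$ is binomial and the bound is Cover's formula.

**Corollary 1.** *Under Assumption 1 and $p$-biased labels, every label-blind $\mathbf A$ satisfies*

$$\Pr(\mathrm{AUC}^*=1)\le C_p(N,d+1).$$

*If all $b_i$ are equal, the bound is $C_p(N,d)$. If Assumption 2 holds, Algorithm 1 attains at least $C_p(N,d)$, so it is exactly optimal when the $b_i$ are equal.*

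The next theorem locates the threshold and shows that a small AUC loss does not move it.

**Theorem 2.** *Suppose Assumption 1 holds, $\mathbf A$ is label-blind, and the labels are $p$-biased with $p\le1/2$. Let $H=2Np(1-p)$ and $\eta\in(0,1)$. If $d+1\le(1-\eta)H$, then*

$$\Pr(\mathrm{AUC}^*=1)\le2e^{-\eta^2H/4},\qquad \Pr\Big(\mathrm{AUC}^*\ge1-\frac{\eta^4}{2560}\Big)\le3e^{-\eta^2H/40}.$$

**Corollary 2.** *Suppose Assumption 1 holds. Fix $1\le N_+\le N_-$, and let $H=2N_+N_-/N$ and $\eta\in(0,1)$.*

1. *If $d+1\le(1-\eta)H$, then for every label-blind $\mathbf A$ some labeling with these class sizes satisfies*
$$\Pr\big(\mathrm{AUC}^*\ge1-\eta^4/2560\big)\le6\sqrt H\,e^{-\eta^2H/40}.$$
2. *If Assumption 2 holds and $d\ge(1+\eta)H$, then for every such labeling Algorithm 1 gives $\mathrm{AUC}^*=1$ with probability at least $1-1/(\eta^2(N-1))$.*

A designer who has seen related tasks may know which inputs are likely to be positive. We allow complete knowledge of these probabilities.

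**Theorem 3.** *Suppose Assumption 1 holds and the labels are independent with $\Pr(y_i=1)=\pi_i$. Let $\bar p\in(0,1/2]$ satisfy $\min\{\pi_i,1-\pi_i\}\le\bar p$ for all $i$. Put $\Gamma=\sum_i2\pi_i(1-\pi_i)$ and let $\eta\in(0,1)$.*

1. *If $d+1\le(1-\eta)(1-\bar p)\Gamma$, every label-blind $\mathbf A$ has $\Pr(\mathrm{AUC}^*=1)\le2e^{-\eta^2(1-\bar p)\Gamma/4}$.*
2. *If Assumption 2 holds and $d\ge(1+\eta)(\Gamma+1)$, Algorithm 1 with the inputs sorted by $\pi_i$ has $\Pr(\mathrm{AUC}^*=1)\ge1-3/(\eta^2(\Gamma+1))$.*

Finally, we compare the optimum with a Gaussian subspace.

**Theorem 4.** *Suppose Assumption 1 holds with orthonormal $x_i$ and equal $b_i$. Let $\mathbf A$ have i.i.d. standard Gaussian entries, and let the labels be $p$-biased. For $\epsilon\ge0$, put $n=Np$ and $\delta=\max\{\epsilon,p\}$. For each $\beta\in(0,1)$ there is $\delta_0>0$ such that, uniformly over $\delta\le\delta_0$ as $n\to\infty$,*

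$$\Pr(\mathrm{AUC}^*\ge1-\epsilon)\to\begin{cases}0&\text{if }d\le(1-\beta)\,2n\ln(1/\delta),\\ 1&\text{if }d\ge(1+\beta)\,2n\ln(1/\delta).\end{cases}$$

**Remark 2.** Asymptotically, two dimensions per minority example suffice for the optimal subspace at every imbalance ratio. For a Gaussian subspace the required number is unbounded, even with perfectly conditioned gradients.

## Numerical Comparison

Let $\tau=N_-/N_+$ be fixed and let $N\to\infty$. Corollary 2 gives the optimal threshold $d/N_+=2\tau/(1+\tau)$ for perfect AUC. For Gaussian points, the formula of Candès and Sur (2020) gives

$$d/N_+=\min_\theta\big\{\mathbb E(\xi+\theta)_+^2+\tau\,\mathbb E(\xi-\theta)_+^2\big\},\qquad\xi\sim\mathcal N(0,1).$$

Table 1 evaluates both formulas for balanced data and at the ratios used by Zhang et al. (2025).

| Imbalance ratio $\tau$ | 1 | 10 | 20 | 50 |
|---|---|---|---|---|
| Lower bound from Cover's count | 1 | 1 | 1 | 1 |
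| Optimal label-blind subspace | 1 | 1.82 | 1.90 | 1.96 |
| Gaussian subspace, orthonormal gradients | 1 | 2.65 | 3.34 | 4.37 |

Table 1: Dimensions per minority example at the threshold for perfect training AUC.

## Conclusion

For linearized models with independent gradients, the harmonic mean of the class sizes is the asymptotically smallest label-blind dimension that gives perfect training AUC on worst-case labels. It comes from an exact extension of Cover's theorem. We have not determined the best exponent of $\eta$ in Theorem 2, or whether the factor $1-\bar p$ in Theorem 3 can be removed.

## Appendix

### Proof of Theorem 1

Negating all labels preserves both separability and $S(y)$, so assume $p\le1/2$. A sufficiently small perturbation preserves each of the finitely many separable labelings. We may therefore assume that any $r+1$ or fewer of the $v_i$ are linearly independent.

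**Step 1: Cover's recursion.** A *pattern* is an element $c\in\{+,-,0,*\}^N$. It requires $\langle w,v_i\rangle$ to be positive, negative, zero or unrestricted, according to $c_i$. Let $Z(c)=\{i:c_i=0\}$, and define $\chi(c)$ as follows.

- If $c$ contains a $+$ or a $-$, then $\chi(c)$ is 1 when some $w$ meets the requirements, and 0 otherwise.
- If $c$ contains neither, then $\chi(c)=1$ for $|Z(c)|\le r+1$, and $\chi(c)=(-1)^{|Z(c)|-r-1}$ for larger $|Z(c)|$.

The probability to be bounded is $\mathbb E\chi(y)$. We claim that, with all coordinates except the $i$-th fixed,

$$\chi(+)+\chi(-)=\chi(0)+\chi(*).\tag{1}$$

Let $Z$ be the zero set among the fixed coordinates, and let $W$ be the orthogonal complement of $\{v_j:j\in Z\}$. The set $F$ of solutions to the fixed requirements is convex and open in $W$.

Suppose a fixed coordinate is $+$ or $-$. If $F$ is empty, all four terms vanish. Otherwise $W\ne\{0\}$, so $|Z|\le r$ and $\langle\cdot,v_i\rangle$ is nonzero on $W$. Its image on $F$ is then a nonempty open interval. Both sides of (1) equal 2 if this interval contains zero, and 1 if it does not.

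Suppose no fixed coordinate is $+$ or $-$, so $F=W$. If $|Z|\le r$, all four terms equal 1. If $|Z|\ge r+1$, then $W=\{0\}$, the left side vanishes, and the terms on the right cancel. This proves (1).

**Step 2: removing the minority label.** By (1),

$$p\,\chi(+)+(1-p)\chi(-)=p\,\chi(0)+p\,\chi(*)+(1-2p)\chi(-).$$

Apply this one coordinate at a time. We obtain $\mathbb E\chi(y)=\mathbb E\chi(c)$, where the $c_i$ are independent and equal $0,*,-$ with probabilities $p,p,1-2p$.

**Step 3: counting faces.** Condition on $U=\{i:c_i\ne*\}$ and on $j=|Z(c)|$. Then $Z(c)$ is a uniform $j$-subset of $U$. We show that the vectors $(1,i,\dots,i^r)$ maximize every such conditional expectation.

If $j=|U|$, the value of $\chi$ does not depend on the vectors. Let $j<|U|$. If $|U|\le r+1$, then $\chi=1$ by independence. If $j>r$, then $\chi=0$.

In the remaining case, call a $j$-subset $Z\subset U$ *good* if some $w$ is zero on the vectors indexed by $Z$ and negative on those indexed by $U\setminus Z$. If no subset is good, there is nothing to prove. Otherwise, since the vectors of a good set are independent, a perturbation of its $w$ gives a $w_0$ that is negative on all of $U$.

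Rescale these vectors by positive factors so that $\langle w_0,v_i\rangle=-1$. They become points in general position in an $r$-dimensional affine space. Their convex hull is a simplicial $r$-polytope with at most $|U|$ vertices. The good sets are exactly the vertex sets of its $(j-1)$-dimensional faces, including the empty face when $j=0$. By Lemma 1, their number is largest on the moment curve.

**Step 4: evaluating the maximum.** The vectors $(1,i,\dots,i^r)$ separate $y$ exactly when a polynomial of degree at most $r$ has sign $y_i$ at each $i$. This holds exactly when $S(y)\le r$, which proves the inequality and its attainment.

For the last assertion, neighborliness passes to subsets. By Lemma 1 it therefore gives equality throughout Step 3. Conversely, when $p<1/2$, the event that $U=\{1,\dots,N\}$ and $j=\lfloor r/2\rfloor$ has positive probability. Every $j$-subset is then good for the moment curve, so equality forces the same for the given points. ∎

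### Proof of Corollary 1

Condition on $\mathbf A$. We have $\mathrm{AUC}^*=1$ exactly when some $\mathbf z$ and $\theta$ satisfy $y_i(b_i+\langle\mathbf A^\top x_i,\mathbf z\rangle-\theta)>0$ for all $i$. In that case the vectors

$$v_i=(1,b_i,\mathbf A^\top x_i)\in\mathbb R^{d+2}\tag{2}$$

separate $y$. If the $b_i$ are equal, their coordinate can be dropped. Theorem 1 gives both upper bounds, and Remark 1 gives the lower bound. ∎

### A Tail Bound for Subsamples

**Lemma 2.** *Fix $v_i\in\mathbb R^{r+1}$ with $r\ge1$. Suppose a random set $U$ contains each $i$ independently with probability $k_i$, and that given $U$ its labels are $\pi$-biased. Put $\mu=\pi(1-\pi)\sum_ik_i$. If $r\le2(1-\eta)\mu$ with $\eta\in(0,1)$, then the labels on $U$ are separable with probability at most $2e^{-\eta^2\mu/2}$.*

*Proof.* By Theorem 1 the probability is at most $\Pr(S_U\le r)$, where $S_U$ counts sign changes along $U$. Put $\zeta=\sqrt{1-\eta}$ and

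$$a=\begin{pmatrix}\sqrt\pi\\ \sqrt{1-\pi}\end{pmatrix},\qquad T=\begin{pmatrix}\pi&\zeta\sqrt{\pi(1-\pi)}\\ \zeta\sqrt{\pi(1-\pi)}&1-\pi\end{pmatrix}.$$

The matrix $T$ has trace 1 and determinant $\eta\pi(1-\pi)$. Its larger eigenvalue $\lambda$ therefore lies in $[1/2,1]$ and satisfies $1-\lambda\ge\eta\pi(1-\pi)$. For nonempty $U$,

$$\mathbb E[\zeta^{S_U}\mid U]=a^\top T^{|U|-1}a\le2\lambda^{|U|},$$

and the final bound also holds for empty $U$. Hence

$$\mathbb E\zeta^{S_U}\le2\prod_i\big(1-k_i(1-\lambda)\big)\le2e^{-\eta\mu}.$$

Markov's inequality gives

$$\Pr(S_U\le r)\le2e^{-\mu[\eta+(1-\eta)\ln(1-\eta)]}\le2e^{-\eta^2\mu/2}.\qquad∎$$

### Proof of Theorem 2

Condition on $\mathbf A$. The first bound is Lemma 2 for the vectors (2), with all $k_i=1$.

For the second, we split the data into groups and give each group its own threshold. Set

$$u=\eta/4,\qquad K=1+\lfloor uH\rfloor,\qquad t=\frac p{p+u},\qquad\epsilon=\frac{\eta^4}{2560}.$$

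Assign each example independently to a uniform group $g(i)\in\{1,\dots,K\}$. Keep every positive, and keep each negative independently with probability $t$. Let $\mathcal F$ be the event that the vectors

$$(b_i,\mathbf A^\top x_i,e_{g(i)})\in\mathbb R^{d+1+K}$$

separate the kept labels.

**Upper bound on $\Pr(\mathcal F)$.** Condition on the groups. Lemma 2 applies with $k_i=p+(1-p)t$, $\pi=p/k_i$ and $r=d+K$. Direct calculation gives $2\mu=H/(1+u)$. Also,

$$r\le(1-3u)H\le(1-2u)\,2\mu.$$

Thus

$$\Pr(\mathcal F)\le2e^{-u^2H/(1+u)}\le2e^{-\eta^2H/20}.\tag{3}$$

**Lower bound on $\Pr(\mathcal F)$.** Let $\mathcal E$ be the event that $\mathrm{AUC}^*\ge1-\epsilon$ and $N_+\le2Np$. Fix labels in $\mathcal E$ and a prompt attaining $\mathrm{AUC}^*$. For a negative $j$, let $B_j$ count the positives whose scores are at most $s_j$. Then $B=\sum_jB_j\le2\epsilon N_+N_-$. Since $Np\le H$, we have $pB\le4\epsilon H^2$.

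Condition on the groups of the positives. Call a negative $j$ *harmful* if it is kept and shares a group with one of its $B_j$ positives. These events are independent, with probabilities $tf_j$ for some $f_j\le\min\{1,B_j/K\}$.

If no negative is harmful, each group has a separating threshold and $\mathcal F$ holds. Using $1-tf\ge(1-t)^f$ for $f\in[0,1]$, and $K\ge uH$, we obtain

$$\Pr(\mathcal F\mid y)\ge(1+p/u)^{-B/K}\ge e^{-pB/(uK)}\ge e^{-4\epsilon H/u^2}=e^{-\eta^2H/40}.$$

Together with (3), this gives $\Pr(\mathcal E)\le2e^{-\eta^2H/40}$. Finally, Chernoff's bound gives $\Pr(N_+>2Np)\le e^{-Np/3}\le e^{-H/6}$. Adding the two probabilities proves the claim. ∎

### Proof of Corollary 2

Take $p=N_+/N$. A $p$-biased labeling has exactly $N_+$ positives with probability at least $(8Np(1-p))^{-1/2}=1/(2\sqrt H)$ (MacWilliams and Sloane 1977, Chapter 10, Lemma 7). Conditioning Theorem 2 on this event proves the bound in part 1 for a uniform labeling with the given class sizes. By averaging, it holds for some fixed labeling.

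For part 2, the number of sign changes in a uniform ordering has mean $H$ and variance $H(H-1)/(N-1)$ (Wald and Wolfowitz 1940). Apply Chebyshev's inequality and Remark 1. ∎

### Proof of Theorem 3

For part 1, condition on $\mathbf A$ and use the vectors (2). Whenever $\pi_i>1/2$, negate both $v_i$ and $y_i$. This preserves separability, and label $i$ is now positive with probability $p_i=\min\{\pi_i,1-\pi_i\}$.

Keep every positive, and keep a negative $i$ with probability

$$\frac{p_i(1-\bar p)}{(1-p_i)\bar p}\le1.$$

Then $k_i=p_i/\bar p$, and the kept labels are $\bar p$-biased. Lemma 2 applies with $\mu=(1-\bar p)\sum_ip_i\ge(1-\bar p)\Gamma/2$.

For part 2, in sorted order,

$$\mathbb ES=\sum_{i<N}\big[\pi_i(1-\pi_i)+\pi_{i+1}(1-\pi_{i+1})+(\pi_{i+1}-\pi_i)^2\big]\le\Gamma+1.$$

Indicators of nonadjacent sign changes are independent, so $\operatorname{Var}S\le3\,\mathbb ES$. Chebyshev's inequality and Remark 1 finish the proof. ∎

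### Proof of Theorem 4

We use three published facts.

- **(F1)** (Anthony and Shawe-Taylor 1993, with Sauer's lemma.) Take $M$ i.i.d. points in $\mathbb R^d$, where $2M\ge d+1$. Except with probability at most $4(2eM/(d+1))^{d+1}e^{-Mq/16}$, every open half-space of probability at least $q$ contains at least $qM/2$ of them.
- **(F2)** (Davidson and Szarek 2001.) For $M\le d$, the singular values of a standard Gaussian $M\times d$ matrix lie within $2\sqrt M$ of $\sqrt d$, except with probability at most $2e^{-M/2}$.
- **(F3)** (Gordon 1988.) Let $Q$ be a closed subset of the unit sphere in $\mathbb R^N$, and let $\omega=\mathbb E\max_{\lambda\in Q}\langle\xi,\lambda\rangle$ for standard Gaussian $\xi$. If $\omega<\sqrt{d-1}$, the kernel of a standard Gaussian $d\times N$ matrix meets $Q$ with probability at most $e^{-(\sqrt{d-1}-\omega)^2/2}$.

The vectors $g_i=\mathbf A^\top x_i$ are independent standard Gaussians, and we may take the scores to be $\langle\mathbf z,g_i\rangle$. Put $\gamma=\beta/5$ and $\Lambda=\ln(1/\delta)$. Throughout, $\delta_0$ is sufficiently small in terms of $\beta$. Condition on labels with $|N_+-n|\le\gamma n$, an event whose probability tends to one. Then $N_-\ge N/2$.

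**Necessity.** By monotonicity, take $d=\lfloor2(1-5\gamma)n\Lambda\rfloor$, so that $N_+\le d\le2(1-4\gamma)N_+\Lambda$. Let $q=\delta^{1-\gamma}$, and let $\theta$ be the upper $q$-quantile of $\mathcal N(0,1)$. For small $\delta$, we have $\theta^2\ge2(1-2\gamma)\Lambda$.

Apply (F1) to the negatives. Since $d+1\le2n\Lambda\le N$ and $\delta/p\ge1$,

$$(d+1)\ln\frac{2eN_-}{d+1}\le2n\Lambda\ln\frac ep\le2n\Lambda(1+\Lambda)\frac\delta p,\qquad \frac{N_-q}{16}\ge\frac{n\delta^{-\gamma}}{32}\cdot\frac\delta p.$$

For small $\delta$, the failure probability is therefore at most $4e^{-n}$. Outside this event, every unit $\mathbf z$ scores at least a $q/2$ fraction of the negatives above $\theta$.

By (F2), with probability tending to one, the number of positives that any unit $\mathbf z$ scores above $\theta$ is at most

$$\frac{(\sqrt d+2\sqrt{N_+})^2}{\theta^2}\le\frac{1-3\gamma}{1-2\gamma}N_+\le(1-\gamma)N_+.$$

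Every nonzero $\mathbf z$ thus has $1-\mathrm{AUC}(\mathbf z)\ge\gamma q/2>\delta\ge\epsilon$. The choice $\mathbf z=0$ has AUC $1/2$.

**Sufficiency when $\epsilon\ge p$.** In both sufficiency cases, $d\ge2(1+3\gamma)N_+\Lambda$. Let $\mathbf z$ be the minimum-norm vector that gives every positive the score 1. By (F2), with probability tending to one,

$$1/\|\mathbf z\|\ge\sqrt{d/N_+}-2\ge\sqrt{2\Lambda}.$$

The negatives are independent of $\mathbf z$, and each scores at least 1 with probability at most $e^{-\Lambda}/2=\epsilon/2$. By Chernoff's bound, more than $\epsilon N_-$ of them do so with probability at most $e^{-\epsilon N_-/6}\le e^{-n/12}$.

**Sufficiency when $\epsilon<p$.** If $\mathrm{AUC}^*<1$, the convex hulls of the two classes meet. Then $\sum_i\lambda_iy_ig_i=0$ for some $\lambda$ in

$$Q=\{\lambda\ge0:\ \langle\lambda,y\rangle=0,\ \|\lambda\|=1\}.$$

For $\lambda\in Q$ and $\theta=\sqrt{2\Lambda}$, we have $\langle\xi,\lambda\rangle=\langle\xi+\theta y,\lambda\rangle\le\|(\xi+\theta y)_+\|$. Since $\mathbb E(\xi_1-\theta)_+^2\le e^{-\theta^2/2}/2=p/2$,

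$$\omega^2\le N_+(1+2\Lambda)+n/2\le2(1+\gamma)N_+\Lambda.$$

Hence $\sqrt{d-1}-\omega\to\infty$. By (F3), $\mathrm{AUC}^*=1$ with probability tending to one. ∎
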